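# Without an Honest Majority, Across-Silo User-Level Differential Privacy Costs as Much as Group Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-silo federated learning, one person may have records in many of the $k$ silos. Kato et al. obtain user-level differential privacy in two ways. Uniform clipping weights multiply the noise by $k$ when each user in fact visits only one silo. Data-dependent weights avoid this loss, but are computed with homomorphic encryption by parties that do not collude. We prove that some assumption of this kind is necessary.

Consider information-theoretically private protocols with private channels, secure aggregation and unlimited interaction. For sufficiently many users, the optimal error of a $d$-dimensional aggregate under user-level $\rho$-zCDP is $\Theta(\sqrt{d/\rho})$ if fewer than half of the silos may collude, and $\Theta(k\sqrt{d/\rho})$ otherwise. The excess empirical risk of convex training makes the same jump. Without an honest majority, uniform weights are therefore optimal, even if accuracy is required only when no user appears twice.

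The cause is independent of the task: on suitably padded databases, a protocol that hides one user must also hide $k$ different users, one per silo.

## 1 Introduction

Federated learning (FL) [2] lets institutions train a model together while their data stays in place. Differential privacy (DP) [3] limits what the training reveals. When a person contributes many records, the appropriate guarantee is *user-level* DP (ULDP) [4, 5]. A trusted curator achieves it by clipping each user's total contribution and adding noise calibrated to the clipping bound.

In cross-silo FL, nobody sees that total. A patient may attend one hospital or all $k$ of them, and which is the case is itself private. Kato et al. [1] introduced this setting and proposed per-user weighted clipping: silo $s$ receives a share $w_{s,u}$ of user $u$'s clipping bound, with $\sum_s w_{s,u}=1$.

The uniform choice $w_{s,u}=1/k$ needs no coordination. However, a user who attends one silo then contributes only a $1/k$ fraction of the possible signal. This is the same loss as protecting arbitrary groups of $k$ records. Kato et al. remove it with weights that follow each user's records, and their experiments show the benefit growing with $k$. They apply these weights under Paillier encryption, assume that no parties collude, and report the encryption as the obstacle to training large models.

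One would prefer to rely only on secure aggregation [6], which is cheap and tolerates large coalitions. The silos might, for example, spend a few rounds privately checking that no user is spread widely, and then lower the noise. This leads to our question: *can any protocol beat uniform weights without assuming either computational hardness or an honest majority?*

We show that none can, beyond a constant factor, once there are enough users. Our contributions are the following.

- **A zero-one law** (Theorem 3 and Corollary 1). We determine the optimal aggregation error and convex excess empirical risk, up to absolute constants, for every collusion threshold $t$. Both jump by a factor of $k$ at $t=k/2$, and there is no intermediate regime.
- **A task-independent cause** (Theorem 4). If $t\ge k/2$, the output on a padded database barely depends on whether $k$ records belong to one person or to $k$ people.
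- **A lower-bound method that uses many partitions of the silos** (Section 4). Reducing to two parties along one partition cannot prove more than a constant-factor loss here. We combine the constraints of many coalitions, with no restriction on rounds or communication.

The required number of users is large. For $t\ge 0.51k$, it is polynomial when $\rho\le k^{-\Omega(1)}$, and $\mathrm{poly}(d)\cdot\exp(k^{o(1)})$ when $\rho$ is constant. At $t=k/2$ it is exponential in a power of $k$. Some condition is necessary (Remark 1), but we have not determined the weakest one.

## 2 Background & Preliminaries

### 2.1 Cross-silo Federated learning

There is a server, a set $S$ of $k\ge2$ silos, and a public set $U$ of $n$ user IDs. A database $D=(D_s)_{s\in S}$ gives each silo a finite multiset of pairs $(u,\xi)$, where $u$ is an ID and $\xi$ is a record. Two databases are *neighbors* if they differ only in pairs that carry one ID. A database is *disjoint* if no ID occurs twice in it.

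We study two tasks. In both, the server produces an output $O$.

**Aggregation.** Records lie in the Euclidean unit ball of $\mathbb R^d$, and $\Sigma(D)$ is their sum. The *error* of a protocol is
$$\sup_{D\text{ disjoint}}\big(\mathbb E\|O-\Sigma(D)\|^2\big)^{1/2}.$$
This models one training round, with clipped updates as the records.

**Training.** The loss $F(\cdot\,;\xi)$ is convex and 1-Lipschitz on the unit ball, $O$ lies in that ball, and $f_D(x)=\frac1n\sum_{(u,\xi)\in D}F(x;\xi)$. The *excess risk* is
$$\sup_{D\text{ disjoint}}\Big(\mathbb E f_D(O)-\min_{\|x\|\le1} f_D(x)\Big).$$

Accuracy is required only on disjoint databases, where clipping causes no bias. This makes the lower bounds stronger. Privacy is required on all databases.

### 2.2 Differential Privacy

**Definition 1** (DP and zero-concentrated DP [3, 7]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
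for all neighbors $D,D'$ and all events $E$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\alpha\rho$.

The Rényi guarantee proved for ULDP-AVG in [1] has the second form. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy in nats. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

**Lemma 1** (Standard facts [7, 8]).

1. zCDP parameters add under adaptive composition. Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
2. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, and $(\epsilon,0)$-DP implies $\epsilon^2/2$-zCDP.
3. For databases that differ in $r$ users, $\rho$-zCDP gives $\mathrm{KL}\le r^2\rho$, and $(\epsilon,\delta)$-DP gives the DP inequality with parameters $(r\epsilon,\,re^{r\epsilon}\delta)$.

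### 2.3 Differentially Private FL and multiparty protocols

User-level DP was developed for a curator, or for devices that each hold a whole user [4, 5]. Rates for cross-silo FL have mainly been studied with records protected within each silo [9]. For users who span silos, our starting point is [1], which gives no lower bounds. Liu and Li [10] analyze re-identification from independent, non-interactive releases by the silos. Epasto, Lyu and Manurangsi [11] show that bounding user contributions in a stream requires memory.

A curator can be emulated with an honest majority [12] or with oblivious transfer [13]; see [14, 15] for the use of secure computation in DP. Chor and Kushilevitz [16] proved a zero-one law for exact private computation of Boolean functions, from which we borrow the name and the idea of partitioning the parties. DP permits approximate answers and some leakage, so their theorem does not apply here.

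The closest DP lower bounds are those of McGregor et al. [17], who show that two-party inner products are hard to estimate privately. Later work gives computational consequences [18] and rates for regression on vertically partitioned data [19]. In these problems the target depends on how the parties' records match. Our target is a plain sum, and two parties can estimate it within a constant factor of the curator's error by using weights $1/2$.

Lower bounds for the robust shuffle model [20] and for multiple servers [21] restrict interaction. On the positive side, Bitansky et al. [22] show that secure summation can evaluate arbitrary functions with statistical security. One therefore cannot dismiss secure aggregation on the ground that clipping is nonlinear.

When half of the silos may collude, we know of no earlier lower bound for our tasks beyond the curator's $\Omega(\sqrt{d/\rho})$.

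## 3 ULDP under Collusion

### 3.1 Trust model and Assumptions

The parties have independent random coins and follow the protocol. Every pair of parties has a private channel. A protocol may use any finite number of rounds, real-valued messages and unbounded computation. As in [1], the silos already share common user IDs.

A *coalition* consists of the server and a set of silos. Its *view* comprises its members' inputs, coins and received messages.

This model includes secure aggregation over a finite abelian group or a torus: uniform pairwise masks reveal to a coalition only the sum of the other participants' values. It also includes shufflers over finite alphabets, since shuffling amounts to aggregating histograms. Both may be used any number of times.

| Symbol | Description |
|---|---|
| $k,\ n,\ d$ | Numbers of silos, user IDs and dimensions |
| $t$ | Largest number of silos in a coalition, $0\le t<k$ |
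| $\mathcal P(D)$ | Output of protocol $\mathcal P$ on database $D$ |
| $V,\ N$ | A pool of IDs and its size |
| $b,\ h$ | Branching factor and depth of the tree in Section 4 |

*Table 1: Notation.*

### 3.2 Privacy definition

**Definition 2** ($t$-resilient ULDP). A protocol is $t$-resilient $(\epsilon,\delta)$-ULDP if the view of every coalition with at most $t$ silos is $(\epsilon,\delta)$-DP with respect to neighbors that agree on that coalition's silos. It is $t$-resilient $\rho$-ULDP if these views are $\rho$-zCDP.

The server alone is a coalition, so the output always satisfies ULDP in the sense of [1]. The proofs of the theorems below are in the Appendix.

### 3.3 Baseline methods: uniform weights and an honest majority

The first baseline is the uniform-weight algorithm of [1], rescaled. The second emulates a curator by standard secure computation.

**Theorem 1.** For every $\rho>0$:

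1. For every $t$, there are $t$-resilient $\rho$-ULDP protocols with error $k\sqrt{2d/\rho}$ and with excess risk $O(k\sqrt{d/\rho}/n)$. They use no channels between silos.
2. For $t<k/2$, there are $t$-resilient $\rho$-ULDP protocols with error at most $3\sqrt{d/\rho}$ and with excess risk $O(\sqrt{d/\rho}/n)$.

If the server sees every message, a short argument based on the cut-and-paste property of protocols [23] shows that the first baseline is optimal.

**Theorem 2.** Let $\rho\le1$ and $n\ge 2kd/\sqrt\rho$. Every $0$-resilient $\rho$-ULDP protocol in which the silos communicate only with the server satisfies, for the respective task,
$$\text{error}\ \ge\ \frac{k}{12}\sqrt{\frac d\rho},\qquad \text{excess risk}\ \ge\ \frac{k}{64\,n}\sqrt{\frac d\rho}. \tag{1}$$
The second bound holds for the loss $F(x;\xi)=-\langle x,\xi\rangle$, with records in the unit ball.

**Remark 1.** Theorem 2 becomes false once secure aggregation is allowed, even with $t=\lfloor0.99k\rfloor$. Take $d=\rho=1$, a large constant $c$, and $k\ge4c$.

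Each silo clips each of its users' local sums and rounds the result without bias to $\pm1$. For each ID $u$ and sign $\sigma$, it submits a uniform bit if it holds $u$ with sign $\sigma$, and a Bernoulli$(c/k)$ bit otherwise. The server learns the XOR $x_{u,\sigma}$ of these bits.

The honest part of each XOR has bias at most $e^{-0.02c}$, so the protocol is $t$-resilient $1$-ULDP. On a disjoint database,
$$\frac{(-1)^{x_{u,-}}-(-1)^{x_{u,+}}}{(1-2c/k)^k}$$
is a bounded, unbiased estimate of $u$'s contribution, independently for each $u$. The error is $O(\sqrt n)$, which is $o(k)$ when $n=o(k^2)$.

### 3.4 Main result: the zero-one law

Our main theorem shows that the advantage in Remark 1 disappears for large populations, whatever the protocol does. For $k/2\le t<k$ and an integer $b\ge2$, define
$$\tau=\max\{1,\,2t-k\},\qquad h=\lceil\log_2(k/\tau)\rceil+\lceil\log_b\tau\rceil. \tag{2}$$

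**Theorem 3.** There is an absolute constant $C$ such that the following holds. Let $k/2\le t<k$ and $0<\rho\le1$. Suppose that, for some integer $b\ge2$,
$$n\ge d^8\qquad\text{and}\qquad \ln n\ \ge\ C\cdot81^h\big(b^2\rho+\ln(bk/\rho)\big). \tag{3}$$
Then every $t$-resilient $\rho$-ULDP protocol satisfies (1). So does every $t$-resilient $(\sqrt\rho,\,1/n)$-ULDP protocol.

Table 2 evaluates condition (3). The first row uses $h\le\log_2k+2$. The other two use $h\le6+\lceil\log_bk\rceil$.

| Regime | Choice of $b$ | Sufficient, together with $n\ge d^8$ |
|---|---|---|
| $t\ge k/2$ | $2$ | $\ln n\ge O(k^7)\ln(2/\rho)$ |
| $t\ge0.51k$ | $\lceil e^{\sqrt{\ln k}}\rceil$ | $\ln n\ge e^{O(\sqrt{\ln k})}\ln(2/\rho)$ |
| $t\ge0.51k$ and $\rho\le k^{-\gamma}$, for fixed $\gamma>0$ | $\lceil k^{\gamma/2}\rceil$ | $n\ge(k/\rho)^{O_\gamma(1)}$ |

*Table 2: Numbers of users for which Theorem 3 applies.*

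The last row covers a single round of aggregation when a constant total budget is divided equally over $k^{\Omega(1)}$ rounds.

**Corollary 1** (Zero-one law). Fix $k$, $d$ and $\rho\le1$, and let $n$ be sufficiently large. The optimal error of $t$-resilient $\rho$-ULDP aggregation is
$$\Theta\big(\sqrt{d/\rho}\big)\ \text{ if } t<k/2,\qquad\qquad \Theta\big(k\sqrt{d/\rho}\big)\ \text{ if } t\ge k/2,$$
with absolute implied constants. The optimal excess risk, for the worst loss, is the same expression divided by $n$.

**Comparison to baselines.** The second rate is what a trusted curator pays to protect arbitrary groups of $k$ records. It is not caused by the need to generate noise jointly. If privacy were also required only on disjoint databases, secure aggregation with distributed Gaussian noise would have error $O(\sqrt{d/\rho})$ for all $t\le0.99k$. In that range, the whole factor $k$ is the price of protecting a user who *might* be in every silo.

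**Remark 2.** On disjoint databases, the enhanced weights of [1] produce $\Sigma(D)$. Under (3), no protocol in our model with $t\ge k/2$ can therefore apply them, even approximately, with $o(k)$ times the curator's noise. The theorem does not restrict computationally private protocols, such as the one in [1], or protocols with a trusted dealer.

Our hard instances leave many IDs without records. If every ID must own a record, give each ID an additional zero record in one fixed silo. The same proof then gives the bound for databases with at most two records per user.

## 4 From User-Level Privacy to Group Privacy

### 4.1 Merging users

Fix a record $\xi_s$ for each silo $s$, and a pool $V\subseteq U$ of $N$ IDs. For $G\subseteq S$, a *$G$-block with ID $u$* consists of the pairs $(u,\xi_s)$, one in each silo $s\in G$. A *random $G$-block* has a uniformly random ID from $V$.

**Definition 3.** Disjoint nonempty sets $G_1,\dots,G_b\subseteq S$ are *$t$-separable* if there are sets $L_1\subseteq\dots\subseteq L_{b-1}\subseteq S$ such that, for each $j$,

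- $k-t\le|L_j|\le t$;
- $L_j$ contains $G_1,\dots,G_j$ and is disjoint from $G_{j+1},\dots,G_b$.

The size condition makes both $L_j$ and its complement admissible coalitions. This is possible only when $t\ge k/2$.

**Lemma 2** (Merging). Let $\mathcal P$ be $t$-resilient $(\epsilon,\delta)$-ULDP with $\delta\le N^{-2}$. Let $G_1,\dots,G_b$ be $t$-separable with $b\ge2$, let $2\le m\le N$, and fix any database $D$.

Form $D_0$ by adding to $D$, for each $j$, $m$ random $G_j$-blocks. Form $D_1$ by adding to $D$, for each $j$, $m-1$ random $G_j$-blocks, and also one random $(G_1\cup\dots\cup G_b)$-block. All blocks are independent. Then
$$\mathrm{TV}\big(\mathcal P(D_0),\mathcal P(D_1)\big)\ \le\ 3b\,e^{2\epsilon b}\,\ln^{1/4}(N+1)\;m^{-1/8}.$$

A private curator can distinguish these two cases with advantage $\Omega(\min\{\epsilon,1\})$ whenever $N\gg m^2$, by applying randomized response to the bit "some ID is shared by all the groups". The lemma says that the silos cannot.

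### 4.2 Theoretical analysis

**Why merging is invisible.** The likelihood ratio between the two cases is an average, over IDs, of a product of $b$ very large and sparse factors. We smooth this product one factor at a time, by conditioning on the messages that cross the cut $L_j$.

Conditioning can correlate different IDs. We remove these correlations by revealing a few random samples, an idea known as pinning or correlation rounding [24, 25].

Privacy then enters twice. Privacy against $S\setminus L_j$ keeps the smoothed product bounded. Privacy against $L_j$ stops the remaining factors from magnifying the errors already made. The result is a lower bound on the likelihood ratio of the output that is concentrated near 1.

**From merging to group privacy.** We apply Lemma 2 along a tree of subsets of $S$. Each level hides its merges among a much larger supply of blocks at the level below.

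For a database $D$, let $D[a]$ be $D$ with $a$ random $\{s\}$-blocks added for every silo $s$. Let $D^{+r}$ be $D$ with $r$ random $S$-blocks added. All these blocks are independent. Thus $D^{+r}$ differs from $D$ in at most $r$ users, whereas $D[a+r]$ typically has $kr$ more users than $D[a]$.

**Theorem 4.** Let $k/2\le t<k$, let $b\ge2$, and let $h$ be as in (2). Let $\mathcal P$ be $t$-resilient $(\epsilon,\delta)$-ULDP with $\delta\le N^{-2}$. For an integer $A\ge2$ with $A^{9^h}\le N$, put
$$M=\sum_{i=1}^hA^{9^i},\qquad \eta=12kb\,e^{2\epsilon b}\,\ln^{1/4}(N+1)\,A^{-1/8}.$$
For every database $D$, there is a random database $B$ such that
$$\mathrm{TV}\big(\mathcal P(D[M+r]),\ \mathcal P(B^{+r})\big)\le\eta\qquad\text{for all integers }0\le r\le A.$$

Take $r=0$ and $r=1$. The outputs on $D[M]$ and $D[M+1]$ then satisfy the DP inequality in both directions, with parameters $(\epsilon,\ \delta+(1+e^\epsilon)\eta)$. So $k$ different people are hidden with the budget $\epsilon$ of one, where Lemma 1 would give $k\epsilon$. Nothing here depends on the task. Theorem 3 follows because a protocol that hides $kr$ records cannot sum them accurately.

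## 5 Conclusion

For large populations, the optimal information-theoretic cost of across-silo ULDP takes only two values. With an honest majority it equals that of a trusted curator. Without one it equals that of group privacy, and the uniform weights of Kato et al. already attain it.

Three questions remain open.

- We do not know whether polynomially many users suffice for the lower bound when $\rho$ is constant. The constants in (3) are far beyond practical sizes.
- Our bounds concern empirical quantities on worst-case databases. They do not establish a gap in population risk.
- Oblivious transfer suffices to avoid the factor $k$ under computational privacy [13], and it is natural to ask whether it is also necessary.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Let $z_{s,u}$ be the sum of $u$'s records in silo $s$, clipped to norm 1.

**Uniform weights.** Silo $s$ sends $\sum_uz_{s,u}+\mathcal N(0,(2k/\rho)I)$ to the server, which adds the messages. Each local sum has sensitivity 2, so each message is $(\rho/k)$-zCDP. By composition, every coalition's view is $\rho$-zCDP. On a disjoint database, the output is $\Sigma(D)+\mathcal N(0,(2k^2/\rho)I)$.

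**Honest majority.** Round each $z_{s,u}$ toward zero onto the grid $\gamma\mathbb Z^d$. Let $\Sigma'=\sum_uz_{s(u),u}$, where $s(u)$ is the first silo holding $u$ and absent IDs are omitted. This function has sensitivity 2, and it depends on each silo only through an input from a finite set.

For $t<k/2$, any function on finite domains can be evaluated, and its value secret-shared, with perfect privacy against $t$ semi-honest parties [12]. Use this to give the silos uniform additive shares of $\Sigma'/\gamma$ modulo a large prime $p$. Each silo adds $\gamma^{-1}\mathcal N(0,\frac4{\rho k}I)$ to its share. The results are securely aggregated over $(\mathbb R/p\mathbb Z)^d$, and the server outputs $\gamma$ times the centered representative.

A coalition's view can be simulated from its own data together with $\Sigma'$ plus the honest silos' noise. That noise has variance at least $2/\rho$ per coordinate, so the view is $\rho$-zCDP. As $\gamma\to0$ and $p\gamma\to\infty$, the bias on disjoint databases tends uniformly to zero, and the error tends to $2\sqrt{d/\rho}$.

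**Training.** Run $T$ steps of projected subgradient descent, aggregating the records' subgradients with budget $\rho/T$ per step. Let $\alpha$ be the error bound for aggregation at budget $\rho$. The subgradient estimates have second moment $O(1+T\alpha^2/n^2)$ and arbitrarily small bias. The standard bound for the averaged iterate gives excess risk $O(1/\sqrt T+\alpha/n)$. Take $T\ge n^2/\alpha^2$. ∎

### A.2 Proof of Theorem 2

We first define the hard instances used in all our lower bounds. Let $r=\lfloor\rho^{-1/2}\rfloor$, so that $r\ge1/(2\sqrt\rho)$ and $r^2\rho\le1$. Fix an integer $M\ge0$ and a set of $k'$ silos.

For $v\in\{\pm1\}^d$, a *$v$-instance* is a database in which each of these silos holds, for every coordinate $i$,

- $2M+r$ copies of $-e_i/2$, and
- $M+r$ copies of $e_i$ if $v_i=1$, or $M$ copies of $e_i$ if $v_i=-1$.

There are no other records. The sum is $(k'r/2)v$, and there are at most $k'd(3M+2r)$ records. Call $v,v'$ *adjacent* if they differ in one coordinate.

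**Lemma 3.** Suppose there are random disjoint $v$-instances $D^v$ with $\mathrm{TV}(\mathcal P(D^v),\mathcal P(D^{v'}))\le3/4$ for all adjacent $v,v'$. Then (1) holds with $k'$ in place of $k$.

*Proof.* This is Assouad's argument. For uniform $v$ and each $i$, the hypothesis gives $\Pr[v_iO_i\le0]\ge\frac12(1-\frac34)=\frac18$. For aggregation it follows that
$$\mathbb E\|O-\Sigma(D^v)\|^2\ge\frac d8\Big(\frac{k'r}2\Big)^2\ge\frac{k'^2d}{128\rho}.$$
For training with the linear loss, $\|O\|\le1$ implies that the excess loss is
$$\frac{k'r\sqrt d}{2n}\Big(1-\frac{\langle O,v\rangle}{\sqrt d}\Big)\ \ge\ \frac{k'r\sqrt d}{4n}\Big\|O-\frac v{\sqrt d}\Big\|^2.$$
The last squared norm has expectation at least $1/8$. In both cases, some disjoint database does at least as badly as the average. ∎

To prove Theorem 2, take $M=0$ and $k'=k$. Give the records uniformly random distinct IDs, which is possible because $n\ge2kdr$.

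Let $v,v'$ be adjacent with $v_i=-1$ and $v'_i=1$. Condition on $D^v$, and let $P$ be the law of the server's view. Identify $S$ with $\mathbb Z_k$, and draw uniformly random disjoint sets $U_0,\dots,U_{k-1}$ of $r$ unused IDs each. Define two more families of laws of the server's view:

- $P_j$, when every silo also receives $e_i$ under each ID in $U_j$;
- $Q_j$, when silo $s$ also receives $e_i$ under each ID in $U_{j+s}$.

The database behind $P_j$ differs from $D^v$ in $r$ users, so $\mathrm{KL}(P\|P_j)\le1$.

The server sees every message. With respect to a common dominating measure, the density of its view is therefore a data-independent factor times one factor per silo, and each silo's factor depends only on the view and that silo's data. Each pair (silo, set $U_j$) occurs exactly once in $\prod_jP_j$ and exactly once in $\prod_jQ_j$. These two products of densities are thus equal, and
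$$\frac1k\sum_j\mathrm{KL}(P\|Q_j)=\frac1k\sum_j\mathrm{KL}(P\|P_j)\le1.$$

After averaging over $D^v$ and the sets $U_j$, the database behind each $Q_j$ is distributed as $D^{v'}$. Convexity and Pinsker's inequality give $\mathrm{TV}(\mathcal P(D^v),\mathcal P(D^{v'}))\le1/\sqrt2<3/4$. Apply Lemma 3. ∎

### A.3 Proof of Lemma 2

Unless stated otherwise, probabilities and expectations refer to the experiment that draws $D_0$ and runs the protocol. Let $X_j=(X_{j,1},\dots,X_{j,m})$ list the IDs of the added $G_j$-blocks. Put
$$K=e^{2\epsilon},\qquad\lambda=\ln(N+1),\qquad\theta=\sqrt{2\lambda}\,m^{-1/4}.$$
The hypotheses give $2\delta\le N\delta\le1/m\le\theta$. For $u\in V$, define
$$\ell_j(u)=\frac Nm\,\big|\{a:X_{j,a}=u\}\big|,\qquad\Lambda_j(u)=\prod_{i>j}\ell_i(u).$$
Note that $\sum_u\ell_j(u)=N$.

Inserting the factor $\ell_i(u)$ in an expectation amounts to overwriting a uniformly random entry of $X_i$ with $u$. For $u\ne u'$, inserting $\ell_i(u)\ell_i(u')$ amounts to overwriting two distinct random entries with $u$ and $u'$, and multiplying by $1-1/m$. In particular, for every event $E$,
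$$\Pr[\mathcal P(D_1)\in E]=\frac1N\sum_u\mathbb E\big[\mathbf 1_{O\in E}\,\Lambda_0(u)\big]. \tag{4}$$

**Step 1: Three properties of a cut.** For $1\le j<b$, define the following.

- $\Pi_j$ consists of the server's view and all messages between $L_j$ and $S\setminus L_j$.
- $\mathcal L_j$ consists of the view of the coalition $L_j$, the lists $X_1,\dots,X_j$, and the independent auxiliary coins used in the first $j$ stages of Step 2.
- $\mathcal R_j$ consists of the view of the coalition $S\setminus L_j$ and the lists $X_{j+1},\dots,X_b$.

Each of $\mathcal L_j$ and $\mathcal R_j$ determines $\Pi_j$, which determines $O$. Also, $\mathcal L_j$ determines $\mathcal L_{j-1}$ for $j\ge2$.

*(C1) $\mathcal L_j$ and $\mathcal R_j$ are independent given $\Pi_j$.*

Given the server's coins, the lists and coins of the two sides are independent. Reveal the messages of $\Pi_j$ in order. Each is a function of what has already been revealed and of the lists and coins of only one side. Revealing it therefore preserves conditional independence.

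*(C2) With all other list entries fixed, $\Pi_j$ is $(2\epsilon,2K\delta)$-DP with respect to any one entry of $X_j$.*

Changing that entry changes at most two users, and only in silos of $L_j$. Apply Lemma 1(3) to the coalition $S\setminus L_j$.

*(C3) Let $\phi\in[0,\Phi]$ be a function of $\mathcal L_j$, let $Q\subseteq V$ have size 1 or 2, and put $c=|Q|(b-j)$. Then*
$$\mathbb E\Big[\phi\prod_{u\in Q}\Lambda_j(u)\Big]\le K^c\big(\mathbb E\phi+2c\,\delta\,\Phi\big).$$

The left side is at most the expectation of $\phi$ after $c$ entries of $X_{j+1},\dots,X_b$ are overwritten. This changes at most $2c$ users, and only outside $L_j$. Condition on the lists, the overwritten positions and the auxiliary coins, and apply Lemma 1(3) to the coalition $L_j$.

**Step 2: Bounded surrogates.** We construct functions $Y_j:V\to[0,K^j]$ that stand in for $\ell_1\cdots\ell_j$. Start with $Y_0\equiv1$. At stage $j=1,\dots,b-1$, let
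$$Z_j=Y_{j-1}\ell_j,\qquad\mu(u)=\frac{Z_j(u)}{NK^{j-1}}.$$
Since $\sum_u\mu(u)\le1$, we can complete $\mu$ to a probability distribution on $V\cup\{\bot\}$.

Let $q=\lceil\sqrt m\,\rceil$. Using fresh auxiliary coins, draw $W_1,\dots,W_{q+1}$ independently from $\mu$. The chain rule for mutual information gives
$$\sum_{a=0}^{q-1}I(W_{a+1};W_{q+1}\mid\Pi_j,W_{\le a})=I(W_{\le q};W_{q+1}\mid\Pi_j)\le\lambda.$$
Fix an index $a$ whose term is at most $\lambda/q$, and set $H_j=W_{\le a}$. The entropy of $H_j$ is at most $\lambda\sqrt m$. Define
$$\hat Z_j(u)=\mathbb E[Z_j(u)\mid\Pi_j,H_j],\qquad Y_j(u)=\min\{\hat Z_j(u),K^j\}.$$

By induction, $Z_j$, $H_j$ and $Y_j$ are functions of $\mathcal L_j$. If $\psi$ is a bounded function of $\mathcal L_j$ and $g$ is a bounded function of $\mathcal R_j$, then
$$\mathbb E\big[\,\mathbb E[\psi\mid\Pi_j,H_j]\,g\,\big]=\mathbb E[\psi g]. \tag{5}$$
Indeed, by (C1) both sides equal $\mathbb E\big[\mathbb E[\psi\mid\Pi_j]\,\mathbb E[g\mid\Pi_j]\big]$.

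**Step 3: Covariance and truncation are small.** Given $(\Pi_j,H_j)$, the pair $(W_{a+1},W_{q+1})$ equals $(u,u')$ with probability $\mathbb E[\mu(u)\mu(u')\mid\Pi_j,H_j]$. By Pinsker's and Jensen's inequalities, the expected $\ell_1$ distance between this law and the product of its marginals is at most $\sqrt{2\lambda/q}\le\theta$. Therefore
$$\frac1{N^2}\sum_{u,u'}\mathbb E\,\big|\mathrm{Cov}\big(Z_j(u),Z_j(u')\mid\Pi_j,H_j\big)\big|\le K^{2j}\theta. \tag{6}$$

Next we show that
$$\frac1N\sum_u\mathbb E\big(\hat Z_j(u)-K^j\big)_+\le2K^j\theta. \tag{7}$$
Let $\hat\ell(u)=\mathbb E[\ell_j(u)\mid\Pi_j,H_j]$, and let $\Gamma=\Gamma(\Pi_j,H_j)=\{u:\hat\ell(u)>K\}$. For an independent uniform position $J\in\{1,\dots,m\}$,
$$\frac1N\sum_u\mathbb E\big(\hat\ell(u)-K\big)_+=\Pr[X_{j,J}\in\Gamma]-\frac KN\,\mathbb E|\Gamma|. \tag{8}$$

Using fresh coins, draw $H'$ from the conditional law of $H_j$ given $(\Pi_j,J,X_{j,<J})$, and let $\Gamma'=\Gamma(\Pi_j,H')$. The pair $(\Pi_j,H')$ has the same law as $(\Pi_j,H_j)$, so $\mathbb E|\Gamma'|=\mathbb E|\Gamma|$.

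The relative entropy of the law of $(\Pi_j,J,X_{j,\le J},H_j)$ with respect to that of $(\Pi_j,J,X_{j,\le J},H')$ is
$$I(X_{j,J};H_j\mid\Pi_j,J,X_{j,<J})=\frac1m\,I(X_j;H_j\mid\Pi_j)\le\frac\lambda{\sqrt m}.$$
Hence $\Pr[X_{j,J}\in\Gamma]\le\Pr[X_{j,J}\in\Gamma']+\theta/2$.

Once $J$ and all other list entries are fixed, $\Gamma'$ is a post-processing of $\Pi_j$. So (C2) gives, for all $x,x'\in V$,
$$\Pr[x\in\Gamma'\mid X_{j,J}=x]\le K\Pr[x\in\Gamma'\mid X_{j,J}=x']+2K\delta.$$
Averaging over independent uniform $x$ and $x'$ yields $\Pr[X_{j,J}\in\Gamma']\le\frac KN\mathbb E|\Gamma'|+2K\delta$.

Thus (8) is at most $\theta/2+2K\delta\le2K\theta$. Since $\hat Z_j\le K^{j-1}\hat\ell$, inequality (7) follows.

**Step 4: The final surrogate is concentrated.** Let
$$\bar Z=\frac1N\sum_uY_{b-1}(u)\,\ell_b(u).$$

*First moment.* Put $\alpha_j=\frac1N\sum_u\mathbb E[Y_j(u)\Lambda_j(u)]$. Then $\alpha_0=1$ and $\alpha_{b-1}=\mathbb E\bar Z$. By (5), $\alpha_{j-1}=\frac1N\sum_u\mathbb E[\hat Z_j(u)\Lambda_j(u)]$. Apply (C3) with $\Phi=NK^j$, and then (7):
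$$\begin{aligned}
\alpha_{j-1}-\alpha_j&=\frac1N\sum_u\mathbb E\big[(\hat Z_j(u)-K^j)_+\,\Lambda_j(u)\big]\\
&\le K^{b-j}\big(2K^j\theta+2(b-1)\delta NK^j\big)\ \le\ 2bK^b\theta.
\end{aligned}$$
So $\mathbb E\bar Z\ge1-2b(b-1)K^b\theta$.

*Second moment.* Put
$$\beta_j=\frac1{N^2}\sum_{u\ne u'}\mathbb E\big[Y_j(u)Y_j(u')\Lambda_j(u)\Lambda_j(u')\big],$$
so that $\beta_0\le1$. Define
$$\phi_{uu'}=\Big(Y_j(u)Y_j(u')-\mathbb E\big[Z_j(u)Z_j(u')\mid\Pi_j,H_j\big]\Big)_+.$$
This is at most $K^{2j}$. Because $0\le Y_j\le\hat Z_j$, it is also at most the absolute covariance in (6). Apply (5) with $\psi=Z_j(u)Z_j(u')$, and then (C3) and (6):
$$\begin{aligned}
\beta_j-\beta_{j-1}&\le\frac1{N^2}\sum_{u\ne u'}\mathbb E\big[\phi_{uu'}\Lambda_j(u)\Lambda_j(u')\big]\\
&\le K^{2(b-j)}\big(K^{2j}\theta+4(b-1)\delta K^{2j}\big)\ \le\ 2bK^{2b}\theta.
\end{aligned}$$

The terms of $\mathbb E\bar Z^2$ with $u\ne u'$ sum to $\beta_{b-1}$. Since $\mathbb E\,\ell_b(u)^2\le N/m+1$, the terms with $u=u'$ sum to at most $K^{2b}(1/m+1/N)\le2K^{2b}\theta$. Combining the two moments gives
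$$\mathbb E(1-\bar Z)^2\le\big(6b(b-1)+2\big)K^{2b}\theta\le6b^2K^{2b}\theta. \tag{9}$$

**Step 5: Conclusion.** Let $E$ be any event. Since $Y_j\le\hat Z_j$, identity (5) gives
$$\mathbb E\big[\mathbf 1_{O\in E}\,Y_j(u)\Lambda_j(u)\big]\le\mathbb E\big[\mathbf 1_{O\in E}\,Y_{j-1}(u)\Lambda_{j-1}(u)\big].$$
Iterate this inequality, average over $u$, and use (4):
$$\Pr[\mathcal P(D_1)\in E]\ \ge\ \mathbb E[\mathbf 1_{O\in E}\,\bar Z]\ \ge\ \Pr[\mathcal P(D_0)\in E]-\mathbb E|1-\bar Z|.$$
By (9), the total variation distance is at most $\sqrt6\,bK^b\sqrt\theta\le3bK^b\lambda^{1/4}m^{-1/8}$. ∎

### A.4 Proof of Theorem 4

**The tree.** Build a tree of depth $h$ with root $S$. The children of a node $G$ partition it as follows.

- If $|G|>\tau$, there are two children, of sizes $\lceil|G|/2\rceil$ and $\lfloor|G|/2\rfloor$.
- If $2\le|G|\le\tau$, there are $\min\{b,|G|\}$ nonempty children, each of size at most $\lceil|G|/b\rceil$.
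- If $|G|=1$, the only child is a copy of $G$.

All nodes at depth $\lceil\log_2(k/\tau)\rceil$ have size at most $\tau$. Hence all nodes at depth $h$ are singletons.

The children are $t$-separable in the first two cases. In the first case, choose $L_1$ of size $\lceil k/2\rceil$ that contains the first child and avoids the second.

In the second case, $|G|\le2t-k$, so there is a set $S_0\subseteq S\setminus G$ of size $k-t$. If the children are $G_1,G_2,\dots$, take $L_j=S_0\cup G_1\cup\dots\cup G_j$. Then $k-t\le|L_j|\le(k-t)+(2t-k)=t$.

**The padding.** Let $m_i=A^{9^i}$ for $0\le i\le h$. Form $B$ by adding to $D$, for each node $G$ at each depth $i=1,\dots,h$, $m_i$ independent random $G$-blocks. In $B^{+r}$, the root also carries $r\le m_0$ blocks.

**The hybrids.** Start from $B^{+r}$ and process the depths $i=0,\dots,h-1$ in order. At depth $i$, take the blocks of each node one at a time. Replace each with independent random blocks, one for each child of the node. When depth $i$ is reached, each of its at most $k$ nodes carries $r+m_1+\dots+m_i\le2m_i$ blocks.

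A replacement at a singleton does not change the distribution of the database. For any other replacement, condition on all blocks except the one being replaced and $m_{i+1}-1$ of the original blocks of each child. The databases before and after the replacement are then $D_1$ and $D_0$ of Lemma 2, with $m=m_{i+1}=m_i^9$.

Writing $\kappa=3be^{2\epsilon b}\ln^{1/4}(N+1)$, the total change in the output distribution is at most
$$\sum_{i=0}^{h-1}k\cdot2m_i\cdot\kappa\,m_i^{-9/8}=2k\kappa\sum_{i=0}^{h-1}m_i^{-1/8}\le4k\kappa A^{-1/8}=\eta.$$
The inequality holds because consecutive terms have ratio $1/m_i\le1/2$.

At the end, each leaf carries $M+r$ independent random blocks and no other node carries any. This database is $D[M+r]$. ∎

### A.5 Proof of Theorem 3 and Corollary 1

**Parameters.** Put
$$y=9^{-h}\ln n,\qquad N=\lfloor\sqrt n\rfloor,\qquad A=\lfloor e^{y/16}\rfloor,\qquad\epsilon=3\sqrt{\rho\ln n},\qquad\delta=1/n.$$
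Fix any pool $V$ of $N$ IDs, and let $r=\lfloor\rho^{-1/2}\rfloor$. Under either privacy hypothesis, the protocol is $t$-resilient $(\epsilon,\delta)$-ULDP; in the zCDP case this follows from Lemma 1(2). Also $\delta\le N^{-2}$.

For large $C$, condition (3) implies
$$y\ge C\ln(bk/\rho),\qquad b^2\rho\ln n\le y^2/C,\qquad\ln n\le y^2.$$
It follows that $\ln A\ge y/32$, that $r\le A$, and that $A^{9^h}\le n^{1/16}\le N$. The quantities in Theorem 4 therefore satisfy $M\le2n^{1/16}$ and
$$\ln\eta\le\ln12+\frac yC+\frac{6y}{\sqrt C}+\frac12\ln y-\frac y{256}.$$
Since $y\ge C$, a sufficiently large absolute constant $C$ gives $\eta\le1/100$.

**The instances.** Take the $v$-instances of Section A.2 with this $M$ and with $k'=k$. Give their records independent uniform IDs from $V$.

Let $v,v'$ differ in coordinate $i$. Condition on the IDs of all records other than the copies of $e_i$, and let $D$ be the database formed by those other records. With $\xi_s=e_i$ for every $s$, the two instances are $D[M]$ and $D[M+r]$. Theorem 4 bounds the distance between their outputs by
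$$2\eta+\mathrm{TV}\big(\mathcal P(B),\mathcal P(B^{+r})\big).$$

The databases $B$ and $B^{+r}$ differ in at most $r$ users. Under $\rho$-ULDP, the last term is at most $r\sqrt{\rho/2}\le1/\sqrt2$.

Under $(\sqrt\rho,1/n)$-ULDP, changing one user changes the output by at most $\tanh(\sqrt\rho/2)+1/n$ in total variation. This follows by adding the DP inequality for an event to the reverse inequality for its complement. The last term is then at most $1/2+r/n\le1/\sqrt2$.

**Disjointness.** An instance has at most $kd(3M+2r)\le8kd\,n^{1/16}$ records. Using $n\ge d^8$, the probability that two of them share an ID is at most
$$\frac{(8kd\,n^{1/16})^2}{2N}\le64k^2n^{-1/8}\le\frac1{100}.$$
Condition each instance on being disjoint. The outputs on adjacent instances are then within
$$\frac1{\sqrt2}+\frac2{100}+\frac2{100}<\frac34$$
in total variation. Lemma 3 proves Theorem 3.

**The corollary.** The upper bounds are Theorem 1, and the lower bound for $t\ge k/2$ is Theorem 3. For $t<k/2$, apply Lemma 3 with $k'=1$ and $M=0$, reserving a distinct ID for each possible record. Adjacent instances then differ in $r$ users, so their outputs are within $1/\sqrt2$ in total variation. ∎
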